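\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\amax}{a_{\max}}
\newcommand{\bmax}{b_{\max}}

\title{A Pigeonhole Proof of the Parameterized Solution Bound\\
for Quantifier-Free Presburger Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A satisfiable formula of quantifier-free Presburger arithmetic has a small
solution if all but a few of its constraints are difference constraints and
the exceptions are sparse. Seshia and Bryant proved this by estimating minors
and invoking a theorem of Borosh, Flahive, and Treybig. We give a
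self-contained proof, about a page long, that uses only rounding and the
pigeonhole principle. For a formula with $n$ variables, constants of absolute
value at most $\bmax$, and $k$ non-difference constraints, we obtain the bound
$(n+1)(\bmax+1)(\amax w)^{\min(k,n+1)}$. Here $\amax$ and $w$ bound the size
and the number of non-zero coefficients in a non-difference constraint; as in
the original theorem, they are measured after a variable standing for zero has
been introduced. The bound is smaller than the original one by a factor of more
than $\min(n+1,m)$, where $m$ is the total number of constraints.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\emph{Quantifier-free Presburger arithmetic} (QFP) consists of the Boolean
combinations of linear constraints over the integers. One way to decide a QFP
formula is to bound the size of its smallest solution, represent each variable
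by that many bits, and hand the result to a SAT solver. The size of the
encoding then depends on the quality of the bound.

Seshia and Bryant~\cite{SB05} found a bound suited to software verification,
where most constraints are \emph{difference constraints}: they compare a
variable, or the difference of two variables, with a constant. Suppose that a
formula has $n$ variables and $m$ constraints, of which $k$ are not difference
constraints. Let each of these $k$ mention at most $w$ variables, and let
$\amax$ and $\bmax$ be the largest absolute values of a coefficient and of a
constant term. (Both $w$ and $\amax$ take into account the zero variable of
Section~\ref{sec:prelim}.) Their main theorem says that, if the formula is
satisfiable, it has a solution bounded by
\begin{equation}
(n+2)\,s\,(\bmax+1)\,(\amax w)^{\min(k,n+1)},
\qquad\text{where } s=\min(n+1,m).
\label{eq:old}
\end{equation}
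Thus difference constraints contribute nothing to the exponent.

This paper makes two contributions:
\begin{itemize}
\item
We prove the theorem from first principles, without determinants, total
unimodularity, or polyhedral theory. Given a large solution $x$, we round two
small multiples of $x$ to integer vectors, subtract the larger from $x$, and add
back the smaller. With a suitable rounding, \emph{every} such step shrinks $x$
and preserves the difference constraints. The pigeonhole principle supplies a
step that preserves the other $k$ constraints too.
\item
Under the same hypotheses, the proof replaces the factor $(n+2)\,s$
in~\eqref{eq:old} by $n+1$.
\end{itemize}

\noindent{\bf Related Work.}
The relevant earlier arguments are of three kinds.
\begin{itemize}
\item
The classical bounds for integer programs go through
determinants~\cite{BT76,vzGS78,Pap81,BFT86}. The shortest route
to~\eqref{eq:old} that we can assemble from the literature is that
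of~\cite{SB05}, with the Borosh--Flahive--Treybig theorem replaced by the
textbook form of the bound of von zur Gathen and
Sieveking~\cite[Chapter~17]{Sch86}. Written out, it needs the decomposition
theorem for polyhedra, Carath\'eodory's theorem, Cramer's rule, the total
unimodularity of incidence matrices, and an expansion of minors. None of these
steps occurs below.
\item
Closest in method is the work of Pottier~\cite{Pot91}. He bounds the minimal
non-negative solutions of a homogeneous system $Ax=0$ by $(1+L)^r$, where $L$ is
the largest $\ell_1$-norm of a row and $r$ is the rank. He does so by applying
the pigeonhole principle to integer points near the segment from $0$ to $x$, and
we borrow this idea. His exponent, however, counts difference rows along with
the others. Eisenbrand and Weismantel~\cite{EW20} combine the pigeonhole
principle with the Steinitz lemma to bound the distance between fractional and
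integer optima. Aprile et al.~\cite{AFJ25} extend their result to totally
unimodular systems with $k$ extra rows.
\item
Comparing the fractional parts of multiples of a vector is Dirichlet's method
for simultaneous approximation. Frank and Tardos~\cite{FT87} used such
approximations to preserve integer inequalities, relying as we do on the fact
that an error below $1$ is harmless. Rounding all coordinates at a common
threshold, so as to respect difference constraints, is familiar from the
digitization of timed systems~\cite{HMP92}. Cutting a circle at its largest gap
is folklore.
\end{itemize}
What we add is the shrinking step of Lemma~\ref{lem:shrink}, which exempts the
difference constraints from the pigeonhole count and also absorbs the constant
terms. We are not aware of an earlier proof along these lines.

\medskip
\noindent{\bf Outline of the paper.}
Section~\ref{sec:background} fixes notation and recalls the original theorem.
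The whole proof is in Section~\ref{sec:main}, which treats difference
constraints, then mixed systems, then formulas. Section~\ref{sec:improve} gives
two optional refinements, and Section~\ref{sec:concl} discusses tightness.

\section{Background}
\label{sec:background}

\subsection{Preliminaries}
\label{sec:prelim}

Let $\Phi$ be a Boolean combination of $m\ge1$ constraints
$\sum_{j=1}^n a_jz_j\bowtie b$ in integer variables $z_1,\dots,z_n$. Here $b$ and
the $a_j$ are integers, some $a_j$ is non-zero, and $\bowtie$ is one of
$<,\le,=,\ge,>$.

Following~\cite{SB05}, we introduce a \emph{zero variable} $x_0$ and substitute
$z_j=x_j-x_0$. Each constraint then reads $a\cdot x\bowtie b$, where
$x=(x_0,\dots,x_n)$ and the \emph{row} $a\in\Z^{n+1}$ satisfies
\[
a\cdot\one=0,\qquad \one=(1,\dots,1).
\]
A \emph{difference row} has one entry $1$, one entry $-1$, and zeros elsewhere;
a difference constraint is a constraint with such a row. The parameters $k$,
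$w$, $\amax$, and $\bmax$ refer to this form of $\Phi$. In particular, every
non-difference row satisfies $\|a\|_1\le\amax w$, where
$\|a\|_1=\sum_j|a_j|$. Powers with exponent $0$ are read as $1$, and solutions
are always integral.

The \emph{spread} of $x$ is $\max_jx_j-\min_jx_j$. Equivalently, it is the
maximum of $a\cdot x$ over all difference rows $a$. Adding an integer multiple
of $\one$ to a solution gives a solution. Hence a solution of spread at most $d$
yields both a solution $x\in[0,d]^{n+1}$ and a solution $z\in[-d,d]^n$ in the
original variables. In the language of~\cite{SB05}, $d$ is then a
\emph{solution bound} for the first form and an \emph{enumeration bound} for
the second. It therefore suffices to bound the spread.

\subsection{Previous Results}

The theorem that we reprove is the following.

\begin{theorem}[Seshia and Bryant {\cite[Section~3.3]{SB05}}]
\label{thm:SB}
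If $\Phi$ is satisfiable, then it has a solution $x$ whose entries are
non-negative and at most the quantity~\eqref{eq:old}.
\end{theorem}

It is stated there for $k\le n+1$, and a subsequent remark gives the exponent
$\min(k,n+1)$ in general. The original proof passes to a system of equations and
shows that the minors of its augmented matrix are at most
$\Delta=s(\bmax+1)(\amax w)^{\min(k,n+1)}$ in absolute value. It then
quotes~\cite{BT76,BFT86} for a solution bounded by $(n+2)\Delta$. We use neither
of these two results.

\section{Main Theoretical Results}
\label{sec:main}

In Sections~\ref{sec:diff} and~\ref{sec:mixed}, $\Sigma$ is a finite system of
inequalities of the form
\begin{equation}
a\cdot x\ge b,\qquad
a\in\Z^{n+1}\setminus\{0\},\quad a\cdot\one=0,\quad b\in\Z,\quad |b|\le B,
\label{eq:system}
\end{equation}
where $n$ and $B$ are positive integers.

\subsection{Bounds for Difference Constraints}
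\label{sec:diff}

For $0<\rho<1$, a \emph{$\rho$-rounding} of $v\in\R^{n+1}$ is a decomposition
\[
v=y+\theta\one+f,\qquad y\in\Z^{n+1},\quad\theta\in\R,\quad f\in[0,\rho]^{n+1}.
\]
The shift $\theta\one$ is invisible to the constraints, and it lets us keep
$\rho$ away from $1$.

\begin{lemma}
\label{lem:round}
Every $v\in\R^{n+1}$ has a $\rho$-rounding with $\rho=n/(n+1)$.
\end{lemma}

\begin{proof}
On the circle $\R/\Z$, the $n+1$ points $v_j$ miss some open arc
$(\theta-\frac1{n+1},\theta)$. Let $y_j$ and $f_j$ be the integer and fractional
parts of $v_j-\theta$.
\end{proof}

\begin{lemma}
\label{lem:shrink}
Let $x$ be a solution of $\Sigma$ with spread $N$, let $0<\rho<1$, and let
$0\le p<q$ be integers with
\begin{equation}
qB<(1-\rho)N.
\label{eq:small}
\end{equation}
For $t=p,q$, let $\frac tN x=y_t+\theta_t\one+f_t$ be a $\rho$-rounding. Then
\[
x'=(x-y_q)+y_p
\]
has spread less than $N$ and satisfies every difference constraint of $\Sigma$.
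\end{lemma}

\begin{proof}
By~\eqref{eq:small}, $q<N$. Whenever $a\cdot\one=0$, we have
\begin{equation}
a\cdot(x-y_q)=\Bigl(1-\frac qN\Bigr)\,a\cdot x+a\cdot f_q,
\qquad
a\cdot y_p=\frac pN\,a\cdot x-a\cdot f_p.
\label{eq:identity}
\end{equation}
Let $a$ be any difference row. Then both left-hand sides are integers, and
$|a\cdot f_t|\le\rho<1$.

Since $a\cdot x\le N$, the two integers are at most $N-q+\rho$ and $p+\rho$,
hence at most $N-q$ and $p$. Their sum $a\cdot x'$ is thus at most $N-q+p<N$,
which proves the claim about the spread.

If $a\cdot x\ge b$ is a constraint of $\Sigma$, then by~\eqref{eq:small} the two
integers are at least
\[
b-\frac{qB}N-\rho>b-1
\qquad\text{and}\qquad
-\frac{pB}N-\rho>-1,
\]
hence at least $b$ and $0$. So $a\cdot x'\ge b$.
\end{proof}

If $\Sigma$ has only difference constraints, we can take $p=0$, $q=1$, and
$\rho=n/(n+1)$ to shrink any solution of spread greater than $(n+1)B$. The
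general case differs only in the choice of $p$ and $q$.

\subsection{Bounds for Systems with Non-Difference Constraints}
\label{sec:mixed}

\begin{theorem}
\label{thm:system}
Suppose that every non-difference row of the system $\Sigma$
in~\eqref{eq:system} is one of $\pm c_1,\dots,\pm c_k$, and that $L$ is a
positive integer with $\|c_i\|_1\le L$ for all $i$. If $\Sigma$ has a solution,
then it has one of spread at most $(n+1)BK$, where $K=L^{\min(k,n+1)}$.
\end{theorem}

\begin{proof}
Let $\rho=n/(n+1)$. We first divide the cube $[0,\rho]^{n+1}$ into at most $K$
classes so that
\begin{equation}
|c_i\cdot(f-g)|\le\rho
\quad\text{for all $i$, whenever $f$ and $g$ lie in the same class.}
\label{eq:class}
\end{equation}
If $k\le n+1$, note that $c_i\cdot f$ ranges over an interval of length
$\rho\|c_i\|_1$. Cut this interval into at most $L$ pieces of length at most
$\rho$, and classify $f$ by the pieces containing $c_1\cdot f,\dots,c_k\cdot f$.
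If $k>n+1$, cut the cube into $L^{n+1}$ cubes of side $\rho/L$.

Let $x$ be a solution of least spread $N$, and suppose that $N>(n+1)BK$. By
Lemma~\ref{lem:round}, choose $\rho$-roundings
$\frac tNx=y_t+\theta_t\one+f_t$ for $t=0,1,\dots,K$. Two of these $K+1$ vectors
$f_t$, say $f_p$ and $f_q$ with $p<q$, lie in the same class.
Condition~\eqref{eq:small} holds because $q\le K$. By Lemma~\ref{lem:shrink},
$x'=x-y_q+y_p$ has smaller spread and satisfies the difference constraints. For
any other constraint $a\cdot x\ge b$ of $\Sigma$, we add the two
identities~\eqref{eq:identity} and use~\eqref{eq:class} and~\eqref{eq:small}:
\begin{equation}
a\cdot x'=\Bigl(1-\frac{q-p}N\Bigr)\,a\cdot x+a\cdot(f_q-f_p)
\;\ge\; b-\frac{qB}N-\rho\;>\;b-1.
\label{eq:other}
\end{equation}
As $a\cdot x'$ is an integer, it is at least $b$. Thus $x'$ is a solution,
contradicting the choice of $x$.
\end{proof}

\subsection{Bounds for Arbitrary Formulas}
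\label{sec:formulas}

\begin{theorem}
\label{thm:formula}
Let $\Phi$ be a satisfiable QFP formula, with the zero variable and the
parameters of Section~\ref{sec:prelim}. Then $\Phi$ has a solution
$x\in[0,d]^{n+1}$, and a solution $z\in[-d,d]^n$ in the original variables,
where
\[
d=(n+1)\,(\bmax+1)\,(\amax w)^{\min(k,n+1)}.
\]
\end{theorem}

\begin{proof}
We use the standard reduction to a conjunction, as in~\cite{SB05}. Fix a
solution $\sigma\in\Z^{n+1}$. For each constraint $a\cdot x\bowtie b$ of $\Phi$,
put into $\Sigma$
\[
\begin{array}{ll}
a\cdot x\ge b+1 & \text{if } a\cdot\sigma>b,\\
a\cdot x\ge b\ \text{ and }\ {-a}\cdot x\ge-b\quad & \text{if } a\cdot\sigma=b,\\
-a\cdot x\ge-b+1 & \text{if } a\cdot\sigma<b.
\end{array}
\]
Then $\sigma$ solves $\Sigma$. Every solution of $\Sigma$ gives each constraint
of $\Phi$ the same truth value as $\sigma$ does, and so satisfies $\Phi$. Apply
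Theorem~\ref{thm:system} with $B=\bmax+1$ and $L=\amax w$ (or $L=1$ if $k=0$) to
get a solution of spread at most $d$.
\end{proof}

Since $n+1<(n+2)\,s$, this proves Theorem~\ref{thm:SB}.

\begin{remark}
For a conjunction of inequalities $a\cdot x\ge b$, Section~3.2 of~\cite{SB05}
has $\bmax$ in place of $\bmax+1$. That version follows as well. If $\bmax\ge1$,
take $B=\bmax$ in Theorem~\ref{thm:system}; if $\bmax=0$, then $x=0$ is a
solution.
\end{remark}

\begin{remark}
When $m>n$, our bound $d$ equals $\Delta$. As noted in~\cite{SB05}, a conjecture
of Borosh and Treybig~\cite{BT92} would improve $(n+2)\Delta$ to $\Delta$. For
$m>n$ we thus obtain this consequence unconditionally. We prove nothing about
the conjecture itself, which concerns the actual minors of a matrix.
\end{remark}

\section{Improvements}
\label{sec:improve}

Seshia and Bryant follow their theorem with several optimizations. The two that
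concern coefficients~\cite[Section~4.3]{SB05} have counterparts here.

\subsection{Rows of Different Sizes}

We may assume that the $c_i$ are non-zero. The range of $c_i\cdot f$ in the proof
of Theorem~\ref{thm:system} needs only $\|c_i\|_1$ pieces, whatever the value of
$k$. Since $K$ serves only as a bound on the number of classes, that theorem also
holds with $K=\prod_{i=1}^k\|c_i\|_1$. The same product can replace the power in
Theorem~\ref{thm:formula}. Constraints whose rows agree up to sign contribute a
single factor.

\subsection{Ignoring the Coefficient of the Zero Variable}

The coefficient of $x_0$ can be much larger than the others. It can be left out
of the count at the cost of a factor of $4$.

\begin{proposition}
In the setting of Theorem~\ref{thm:system}, assume only that $L$ bounds the
$\ell_1$-norm of each $c_i$ with its coordinate $0$ deleted. If $\Sigma$ has a
solution, then it has one of spread at most $4(n+1)BK$, where now
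$K=L^{\min(k,n)}$.
\end{proposition}

\begin{proof}
Let $\rho=1-\frac1{2(n+1)}$. Take a solution $x$ of least spread $N$, translated
so that $x_0=0$, and suppose that $N>4(n+1)BK$. Then~\eqref{eq:small} holds for
all $q\le2K$.

Call $\theta\in[0,1)$ \emph{good for $t$} if $\frac tNx_j-\theta$ has fractional
part at most $\rho$ for every $j$. Each $j$ excludes a set of measure $1-\rho$, so
the good values have measure at least $1/2$. By averaging, one $\theta$ is good for
at least $K+1$ of the indices $t=0,\dots,2K$. For these indices we obtain
$\rho$-roundings $\frac tNx=y_t+\theta\one+f_t$ with a common shift. As $x_0=0$,
the vectors $f_t$ all agree in coordinate $0$.

Now form the classes as in Theorem~\ref{thm:system}, in dimension $n$, using only
coordinates $1,\dots,n$. There are at most $K$ classes, so there are indices $p<q$
with $|c_i\cdot(f_q-f_p)|\le\rho$ for all $i$. Lemma~\ref{lem:shrink}
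and~\eqref{eq:other} again give a solution of smaller spread, a contradiction.
\end{proof}

By the reduction of Section~\ref{sec:formulas}, the enumeration bound
$4(n+1)(\bmax+1)(\amax w)^{\min(k,n)}$ therefore holds with $\amax$ and $w$
measured \emph{before} the zero variable is introduced. This implies the
optimized bound of~\cite[Section~4.3.1]{SB05} when $s\ge4$. For $s\le3$ it can
exceed that bound, by a factor less than $4$.

\section{Conclusions and Future Work}
\label{sec:concl}

The parameterized solution bound follows from one shrinking step and a pigeonhole
count that involves only the non-difference constraints. The argument uses the
form of difference rows, and we do not claim it for other totally unimodular
systems.

For fixed $k$, the order of growth in Theorem~\ref{thm:system} cannot be
improved. Given $0\le k<n$ and an integer $h\ge2$, consider the satisfiable system
\[
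x_j-x_{j-1}\ge B\quad(1\le j\le n-k),
\qquad
x_j-x_0\ge h\,(x_{j-1}-x_0)\quad(n-k<j\le n).
\]
Its $k$ non-difference rows have norm $L=2h$, and every solution has spread at
least $(n-k)B(L/2)^k$. Our upper bound is $(n+1)BL^k$. It would be interesting to
know whether an equally short argument can remove the factor $2^k$ between the
two.

\begin{thebibliography}{vzGS78}

\bibitem[AFJ+25]{AFJ25}
M.~Aprile, S.~Fiorini, G.~Joret, S.~Kober, M.~T. Seweryn, S.~Weltge, and
Y.~Yuditsky.
Integer programs with nearly totally unimodular matrices: the cographic case.
In \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms (SODA)}, 2025.
Full version: arXiv:2407.09477.

\bibitem[BFT86]{BFT86}
I.~Borosh, M.~Flahive, and L.~B. Treybig.
Small solutions of linear Diophantine equations.
\emph{Discrete Mathematics}, 58:215--220, 1986.

\bibitem[BT76]{BT76}
I.~Borosh and L.~B. Treybig.
Bounds on positive integral solutions of linear Diophantine equations.
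\emph{Proceedings of the American Mathematical Society}, 55(2):299--304, 1976.

\bibitem[BT92]{BT92}
I.~Borosh and L.~B. Treybig.
A sharp bound on positive solutions of linear Diophantine equations.
\emph{SIAM Journal on Matrix Analysis and Applications}, 13(2):454--458, 1992.

\bibitem[EW20]{EW20}
F.~Eisenbrand and R.~Weismantel.
Proximity results and faster algorithms for integer programming using the
Steinitz lemma.
\emph{ACM Transactions on Algorithms}, 16(1), 2020. arXiv:1707.00481.

\bibitem[FT87]{FT87}
A.~Frank and \'E.~Tardos.
An application of simultaneous Diophantine approximation in combinatorial
optimization.
\emph{Combinatorica}, 7(1):49--65, 1987.

\bibitem[HMP92]{HMP92}
T.~A. Henzinger, Z.~Manna, and A.~Pnueli.
What good are digital clocks?
In \emph{Proc. ICALP}, LNCS 623, pages 545--558, 1992.

\bibitem[Pap81]{Pap81}
C.~H. Papadimitriou.
On the complexity of integer programming.
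\emph{Journal of the ACM}, 28(4):765--768, 1981.

\bibitem[Pot91]{Pot91}
L.~Pottier.
Minimal solutions of linear Diophantine systems: bounds and algorithms.
In \emph{Proc. Rewriting Techniques and Applications}, LNCS 488,
pages 162--173, 1991.

\bibitem[SB05]{SB05}
S.~A. Seshia and R.~E. Bryant.
Deciding quantifier-free Presburger formulas using parameterized solution bounds.
\emph{Logical Methods in Computer Science}, 1(2:6):1--26, 2005.
arXiv:cs/0508044.

\bibitem[Sch86]{Sch86}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}.
John Wiley and Sons, 1986.

\bibitem[vzGS78]{vzGS78}
J.~von zur Gathen and M.~Sieveking.
A bound on solutions of linear integer equalities and inequalities.
\emph{Proceedings of the American Mathematical Society}, 72(1):155--158, 1978.

\end{thebibliography}

\end{document}
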